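\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,square]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Chasing Well-Conditioned Functions in Any Norm\\ with Implicit Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In convex function chasing, losses with condition number $\kappa$ admit a competitive ratio that depends on $\kappa$ alone. For the Euclidean norm, the optimal ratio was recently shown to be $\Theta(\kappa^{1/3})$. For general norms, the known bounds are $\Omega(\kappa^{1/3})$ and $\mathcal{O}(\kappa)$. We close this gap. We give a deterministic algorithm that is $\mathcal{O}(\sqrt{\kappa})$-competitive in every norm, and we show that this is optimal in $\ell_\infty$. The algorithm performs implicit updates whose mirror maps are the recent losses themselves. We also determine the optimal ratio of every $\ell_p$ norm up to universal constants. It is $\kappa^{(p-1)/(2p-1)}$ for $p\ge2$, and $(\kappa\min\{1/(p-1),1+\ln\kappa\})^{1/3}$ for $p\le2$. The upper bounds allow arbitrary convex constraints, and the lower bounds hold for randomized algorithms.
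\end{abstract}

\section{Introduction}

\emph{Convex function chasing} models sequential decisions that are costly to revise~\citep{FL93,CGW18}. A player starts at a point $x_0$ of a closed convex set $V\subseteq\R^d$. In round $t=1,\dots,T$, she sees a convex loss $\ell_t:\R^d\to\R_+$ and then moves to a point $x_t\in V$. She pays for the loss at the new point and for the distance traveled, so her total cost is
\[
C_T(x_1,\dots,x_T)\triangleq\sum_{t=1}^T\big(\ell_t(x_t)+\|x_t-x_{t-1}\|\big)~.
\]
Let $\OPT$ be the smallest cost of any sequence in $V$ starting from $x_0$. An algorithm is \emph{$c$-competitive} if its (expected) cost is at most $c\cdot\OPT$ on every sequence of losses.

Without further assumptions, the best ratio is linear in $d$~\citep{Sellke20,Christianson26}. \citet{AGG20} showed that it is bounded in terms of $\kappa$ alone when each loss is strongly convex and smooth with condition number $\kappa$. For the Euclidean norm, they proved the bounds $\mathcal{O}(\sqrt\kappa)$ and $\Omega(\kappa^{1/3})$, and \citet{He26} have now shown that the latter is the truth. For general norms, \citet{AGG20} proved an upper bound of $\mathcal{O}(\kappa)$. To our knowledge, this has not been improved, even for a single $\ell_p$ norm with $p\neq2$.

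The usual way to leave the Euclidean setting is Mirror Descent. It needs a strongly convex function that is small at the competitor, and a general norm does not provide one. For example, a $1$-strongly convex function on $\ell_\infty^d$ varies by at least $d/2$ over the unit ball. We get around this using an idea from the analysis of implicit updates by \citet{CO20}. They bound the losses paid \emph{after} each update, and they keep the Bregman divergences between consecutive iterates in the bound. In chasing, these two terms control the two parts of the cost. Moreover, their inequality holds for any mirror map, so we can use \emph{a past loss} as the mirror map. A past loss is strongly convex by assumption. It is also small, on average, at the place where a cheap competitor stood, because the competitor had to pay for it.

Our first contribution (Sections~\ref{sec:implicit} and~\ref{sec:two}) is an implicit algorithm built on this observation, for a stretch of time in which the cost of the competitor is known. Our second contribution (Section~\ref{sec:ada}) is AdaChase, which removes the need for this knowledge at the price of a constant factor. Finally, we prove matching lower bounds. Table~\ref{tab:main} collects the results.

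\begin{table}[h]
\centering
\caption{Optimal competitive ratio for condition number $\kappa$, in the worst case over the dimension. The constants in the last column depend on neither $p$ nor $\kappa$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Norm & Previous upper bound & This paper\\
\hline
worst case over all norms, and $\ell_\infty$ & $\mathcal{O}(\kappa)$ \citep{AGG20} & $\Theta(\sqrt\kappa)$\\
$\ell_p$, $2<p<\infty$ & $\mathcal{O}(\kappa)$ \citep{AGG20} & $\Theta(\kappa^{(p-1)/(2p-1)})$\\
$\ell_2$ & $\mathcal{O}(\kappa^{1/3})$ \citep{He26} & known rate recovered\\
$\ell_p$, $1\le p<2$ & $\mathcal{O}(\kappa)$ \citep{AGG20} & $\Theta\big((\kappa\min\{\frac1{p-1},1+\ln\kappa\})^{1/3}\big)$\\
\hline
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Chasing.}
The problem goes back to \citet{FL93}. Ratios linear in $d$ were obtained by \citet{AGGT21} and \citet{Sellke20}. The latter proves the bound $d+1$ in every norm, and \citet{Christianson26} proves a lower bound of $\Omega(d)$ in every norm. The study of dimension-free ratios began with Online Balanced Descent~\citep{CGW18}.

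The closest works to ours are \citep{AGG20} and \citep{He26}. The Euclidean bound of \citet{He26} needs only quadratic growth in place of strong convexity, so in $\ell_2$ it is more general than ours. It can be transferred to a norm within a factor $\Delta$ of a Euclidean one, which gives $\mathcal{O}(\Delta^{5/3}\kappa^{1/3})$. However, $\Delta$ can be as large as $\sqrt\kappa$, and then this is worse than $\mathcal{O}(\kappa)$. The $\mathcal{O}(\kappa)$ bound of \citet{AGG20} uses only that each loss lies between two multiples of the squared distance to its minimizer. We show in Appendix~\ref{sec:centered} that this property alone cannot give a better bound.

\textbf{Implicit Updates.}
These updates entered online learning with \citet{KW97}, and \citet{KB10} proved regret bounds for them. The one-step inequality behind their analysis is classical~\citep{CT93}. We use it as in \citet[Lemma~5.1]{CO20}, whose goal is a static regret bound in terms of the temporal variability of the losses. They do not consider movement costs or competitive ratios.

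\textbf{Choice of the Mirror Map.}
Losses have served as mirror maps in distributed optimization, where they act as preconditioners for statistically similar losses~\citep{SSZ14}. Here, no similarity between the losses is assumed. We also use two standard tools: uniformly convex regularizers~\citep{SST11}, and the telescoping argument for a moving competitor~\citep{HW01,Zinkevich03}.

\section{Definitions}

Throughout, $\|\cdot\|$ is a norm on $\R^d$ and $\|\cdot\|_\star$ is its dual. For a differentiable convex function $f$, we write $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We say that $f$ is \emph{$\alpha$-strongly convex} and \emph{$\beta$-smooth} if
\[
\frac\alpha2\|x-y\|^2\le B_f(x,y)\le\frac\beta2\|x-y\|^2,\quad\forall x,y\in\R^d~.
\]
As in \citep{AGG20}, the losses are \emph{$\kappa$-well-conditioned}: each $\ell_t$ is non-negative on $\R^d$, $\alpha_t$-strongly convex, and $\kappa\alpha_t$-smooth. The numbers $\alpha_t>0$ may vary arbitrarily. The player knows $\kappa$ and receives $\alpha_t$ together with $\ell_t$.

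The geometry of the norm enters only through the following notion. Let $n\ge1$ be an integer and let $M\ge\sqrt n$. We call the pair $(n,M)$ \emph{admissible} if there is a differentiable convex function $\phi:\R^d\to\R$ such that, for all $e,e'$ in the unit ball,
\begin{equation}\label{eq:admissible}
\|\nabla\phi(e)\|_\star\le1
\qquad\text{and}\qquad
\|e-e'\|^2\le\frac{M^2}{n}\Big(B_\phi(e,e')+\frac1n\Big)~.
\end{equation}
Taking $\phi=0$ shows that $(n,2n)$ is admissible in every norm. For $1\le p\le2$, we write
\[
\Lambda\triangleq\min\Big\{\frac1{p-1},\,1+\ln\kappa\Big\}\in[1,\kappa]~.
\]
The next proposition, proved in Appendix~\ref{sec:proofs}, gives better pairs for the $\ell_p$ norms.

\begin{prop}\label{prop:pairs}
Suppose that a $\kappa$-well-conditioned function exists on $\ell_p^d$. Then, $d^{|1-2/p|}\le\kappa$. Moreover, for every $n\ge1$, the pair $(n,3n^{1-1/p})$ is admissible if $2\le p\le\infty$, and the pair $(n,\sqrt{54\Lambda n})$ is admissible if $1\le p\le2$.
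\end{prop}

\section{Implicit Updates with Losses as Mirror Maps}
\label{sec:implicit}

In this section, we first change the clock so that all the losses have the same curvature. Then, we describe the subroutine used by our final algorithm.

\textbf{Measuring Time by Curvature.}
Let $S_t=\alpha_1+\dots+\alpha_t$. We give round $t$ the time slot $J_t=(S_{t-1},S_t]$ and the normalized loss $f_t=\ell_t/\alpha_t$. We also add a round $0$, with $J_0=(-\infty,0]$ and $f_0=B_{f_1}(\cdot,x_0)$. Every $f_t$ is non-negative, $1$-strongly convex, and $\kappa$-smooth. Let $v_t=\argmin_{x\in V}f_t(x)$. Note that $v_0=x_0$ and $f_0(x_0)=0$.

From now on, an \emph{interval} is a non-empty bounded set $I=(s,s']$ with $s'\le S_T$, and $|I|$ is its length. Round $t$ \emph{meets} $I$ if $|I\cap J_t|>0$. The loss, the center, and the local optimum of $I$ are
\begin{gather}
F_I\triangleq\sum_{t=0}^T|I\cap J_t|\,f_t,\qquad c(I)\triangleq\frac1{|I|}\sum_{t=0}^T|I\cap J_t|\,v_t,\nonumber\\
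\opt(I)\triangleq\min_{u_0,\dots,u_T\in V}\ \sum_{t=0}^T|I\cap J_t|\,f_t(u_t)+\sum_{t=1}^T\|u_t-u_{t-1}\|~.\label{eq:opt}
\end{gather}
The starting point $u_0$ is free in \eqref{eq:opt}, and the minimum is attained by coercivity. An optimal sequence need not move before the first round or after the last round that meets $I$. Hence, all three quantities depend only on the rounds that meet $I$, and they can be computed online. We will use the following properties, proved in Appendix~\ref{sec:proofs}.

\begin{prop}\label{prop:basic}
For every $t\ge0$, all $x,y\in\R^d$, and all $u\in V$,
\begin{align}
&f_t(x)\le2f_t(y)+\kappa\|x-y\|^2,\label{eq:shift}\\
&\tfrac12\|u-v_t\|^2\le B_{f_t}(u,v_t)\le f_t(u)~.\label{eq:paid}
\end{align}
Moreover, $\opt$ is monotone under inclusion, $s'\mapsto\opt((s,s'])$ is continuous, and $\sum_k\opt(I_k)\le\OPT$ for any finite family of disjoint intervals $I_k$.
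\end{prop}

As is common in chasing~\citep[e.g.,][]{Sellke20}, we work in continuous time. We construct a piecewise constant trajectory $y(\tau)\in V$ with $y(0)=x_0$, whose values on $J_t$ depend only on rounds $1,\dots,t$. In round $t$, we play the average $x_t=\int_0^1y(S_{t-1}+\theta\alpha_t)\,d\theta$. By convexity of the losses and of the norm,
\begin{equation}\label{eq:reduction}
C_T(x_1,\dots,x_T)\le\sum_{t=1}^T\int_{J_t}f_t(y(\tau))\,d\tau+\big(\text{total distance traveled by }y\big)~.
\end{equation}

\textbf{One Epoch.}
Algorithm~\ref{algo:epoch} starts at a time $s$ with a guess $\rho$ of the local cost of the competitor. We call $\rho$ the \emph{scale}. The algorithm looks back for a time $A$ and runs for at most the same time. It keeps one copy of Implicit Online Mirror Descent for each round in the look-back interval, and it plays their average.

\begin{algorithm}[t]
\caption{One epoch of implicit updates}
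\label{algo:epoch}
\begin{algorithmic}[1]
\REQUIRE Start time $s\ge0$, scale $\rho>0$, admissible pair $(n,M)$ with its function $\phi$
\STATE Set $A=\frac{n}{M^2\rho}$, $\eta=\frac{n}{n+\kappa}$, $L=(s-A,s]$, and $\pi_i=|L\cap J_i|/A$
\STATE Set $Z=\{(b,e)\in\R^d\times\R^d:\ \|e\|\le1,\ b+\rho e\in V\}$
\STATE For each $i$ with $\pi_i>0$, set $\psi_i(b,e)=Af_i(b)+\rho\phi(e)$ and $z_0^i=(b_0^i,e_0^i)=(v_i,0)$
\STATE Set $y_0=c(L)$
\FOR{$j=1,\dots,n$}
\STATE Stay at $y_{j-1}$ during the block $I_j=\big(s+\frac{(j-1)A}{n},\,s+\frac{jA}{n}\big]$
\STATE For each $i$, update $z_j^i=(b_j^i,e_j^i)\in\argmin_{z=(b,e)\in Z}\ B_{\psi_i}(z,z_{j-1}^i)+\eta F_{I_j}(b+\rho e)$
\STATE Set $y_j=\sum_i\pi_i(b_j^i+\rho e_j^i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The reason for the two variables is the following. By \eqref{eq:paid}, the divergence of $f_i$ is controlled at the position $u_i$ of the competitor in round $i$. At its later positions, $f_i$ can be much larger. So, copy $i$ uses $b$ to learn the fixed point $u_i$, and it uses $e$ to follow the later displacement of the competitor.

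The update is well defined, since its objective is coercive on the closed convex set $Z$. It satisfies the one-step form of \citep[Lemma~5.1]{CO20}, whose short proof we include.

\begin{lemma}\label{lemma:step}
Let $\psi$ and $G$ be differentiable and convex, let $Z$ be convex, and let $z^+$ minimize $B_\psi(\cdot,z)+\eta G$ over $Z$. Then, for all $w\in Z$,
\[
\eta G(z^+)+B_\psi(z^+,z)\le\eta G(w)+B_\psi(w,z)-B_\psi(w,z^+)~.
\]
\end{lemma}
\begin{proof}
By convexity and first-order optimality,
\[
\eta(G(z^+)-G(w))\le\eta\langle\nabla G(z^+),z^+-w\rangle\le\langle\nabla\psi(z^+)-\nabla\psi(z),w-z^+\rangle~.
\]
The last expression equals $B_\psi(w,z)-B_\psi(w,z^+)-B_\psi(z^+,z)$.
\end{proof}

\section{Two Cost Bounds for an Epoch}
\label{sec:two}

We now bound the loss and the movement of Algorithm~\ref{algo:epoch} when its guess is large enough. We allow it to be stopped at any time $s'\in(s,s+A]$. In that case, the last block $I_m$, with $m\le n$, is truncated at $s'$, and its update is performed only for the analysis. We call $W=(s-A,s']$ the \emph{window} of the epoch. The choice of $A$ and the condition $M\ge\sqrt n$ give
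\begin{equation}\label{eq:params}
\frac\rho A=\frac{M^2\rho^2}{n}\qquad\text{and}\qquad A\rho\le1~.
\end{equation}
Both bounds come from the next lemma. It controls the losses after the updates and the squared lengths of the steps.

\begin{lemma}\label{lemma:master}
If $\opt(W)\le\rho$, then
\[
\sum_{j=1}^mF_{I_j}(y_j)\le\frac{5\rho}{\eta}\qquad\text{and}\qquad\sum_{j=1}^m\|y_j-y_{j-1}\|^2\le\frac{22\rho}{A}~.
\]
\end{lemma}
\begin{proof}
Let $u_0,\dots,u_T$ attain $\opt(W)$. Both its loss on $W$ and its total movement are at most $\rho$. Let $t_j$ be the first round that meets $I_j$, and let $P_j$ be the movement of $u$ between the first and the last round that meet $I_j$. Then, $\sum_jP_j\le\rho$. From \eqref{eq:shift} and \eqref{eq:params},
\begin{equation}\label{eq:comparator}
\sum_{j=1}^mF_{I_j}(u_{t_j})\le2\rho+\frac{\kappa A}{n}\sum_{j=1}^mP_j^2\le2\rho+\frac{\kappa\rho}{n}\le\frac{2\rho}{\eta}~.
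\end{equation}

Fix a copy $i$. Define $\bar e_0=0$, $\bar e_j=(u_{t_j}-u_i)/\rho$, and $w_j=(u_i,\bar e_j)$. Since $i\le t_1\le\dots\le t_m$, we have $\sum_j\|\bar e_j-\bar e_{j-1}\|\le1$. In particular, $w_j\in Z$. We apply Lemma~\ref{lemma:step} to step $j$ with $w=w_j$, and we sum over $j$. The divergences in the first variable telescope to at most $AB_{f_i}(u_i,v_i)$, which is at most $Af_i(u_i)$ by \eqref{eq:paid}. For the second variable, \eqref{eq:admissible} implies that $B_\phi(\cdot,e)$ is $2$-Lipschitz on the unit ball whenever $\|e\|\le1$. Using $\bar e_0=e_0^i$, we obtain
\[
\sum_{j=1}^m\big[B_\phi(\bar e_j,e^i_{j-1})-B_\phi(\bar e_j,e^i_j)\big]
\le\sum_{j=1}^m\big[B_\phi(\bar e_j,e^i_{j-1})-B_\phi(\bar e_{j-1},e^i_{j-1})\big]\le2~.
\]
Together with \eqref{eq:comparator}, this gives
\begin{equation}\label{eq:copy}
\eta\sum_{j=1}^mF_{I_j}(b_j^i+\rho e_j^i)+\sum_{j=1}^mB_{\psi_i}(z_j^i,z_{j-1}^i)\le Af_i(u_i)+4\rho~.
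\end{equation}

Now, average \eqref{eq:copy} with the weights $\pi_i$. The sum $\sum_i\pi_iAf_i(u_i)$ is exactly the loss of $u$ on $L$, so the averaged right-hand side is at most $5\rho$. Both sums on the left are non-negative. Hence, the first claim follows from the convexity of $F_{I_j}$.

For the second claim, the strong convexity of $f_i$, \eqref{eq:admissible}, and \eqref{eq:params} give
\begin{align*}
\|(b_j^i-b_{j-1}^i)+\rho(e_j^i-e_{j-1}^i)\|^2
&\le4B_{f_i}(b_j^i,b_{j-1}^i)+\frac{2\rho}{A}\Big(B_\phi(e_j^i,e_{j-1}^i)+\frac1n\Big)\\
&\le\frac4AB_{\psi_i}(z_j^i,z_{j-1}^i)+\frac{2\rho}{An}~.
\end{align*}
Summing over $j\le m\le n$ and averaging over $i$, we get at most $20\rho/A+2\rho/A$. The convexity of $\|\cdot\|^2$ concludes the proof.
\end{proof}

\textbf{First Bound: The Loss.}
The algorithm pays for block $I_j$ at $y_{j-1}$, while Lemma~\ref{lemma:master} concerns $y_j$. The blocks are short enough for smoothness to cover the difference.

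\begin{theorem}\label{thm:loss}
If $\opt(W)\le\rho$, then $\sum_{j=1}^mF_{I_j}(y_{j-1})\le(10+32\kappa/n)\rho$.
\end{theorem}
\begin{proof}
By \eqref{eq:shift}, $F_{I_j}(y_{j-1})\le2F_{I_j}(y_j)+\frac{\kappa A}{n}\|y_j-y_{j-1}\|^2$. Summing and using Lemma~\ref{lemma:master}, the total is at most $10(1+\kappa/n)\rho+22\kappa\rho/n$.
\end{proof}

\textbf{Second Bound: The Movement.}
We have to account for the steps inside the epoch and for the jump to the start of the next one. The next epoch will start at the center of a long subinterval of $W$.

\begin{theorem}\label{thm:move}
If $\opt(W)\le\rho$, then $\sum_{j=1}^m\|y_j-y_{j-1}\|\le5M\rho$. Moreover, $\|c(I)-y_0\|\le5M\rho$ for every interval $I\subseteq W$ with $|I|\ge A/2$.
\end{theorem}
\begin{proof}
By the Cauchy--Schwarz inequality, Lemma~\ref{lemma:master}, and \eqref{eq:params}, the first sum is at most $\sqrt{22n\rho/A}=\sqrt{22}\,M\rho$.

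For the second claim, let $u$ attain $\opt(W)$ and set $\bar u(I)=\sum_t|I\cap J_t|u_t/|I|$. By Jensen's inequality and \eqref{eq:paid},
\[
\|c(I)-\bar u(I)\|^2\le\frac2{|I|}\sum_t|I\cap J_t|f_t(u_t)\le\frac{4\rho}{A}\le4M^2\rho^2~.
\]
The same holds for $L$, and $c(L)=y_0$. Finally, $\|\bar u(I)-\bar u(L)\|\le\rho\le M\rho$, because the convex hull of the points $u_t$ has diameter at most $\rho$.
\end{proof}

\section{Adapting to the Scale with AdaChase}
\label{sec:ada}

An epoch whose guess is large enough costs $\mathcal{O}(M+\kappa/n)\rho$. It remains to choose such guesses so that their sum is $\mathcal{O}(\OPT)$. A doubling trick, like the one in \citep[Appendix~A]{CO20}, moves the parameter in one direction only. This is not enough here, because a large scale keeps costing after the instance has become easy. So, Algorithm~\ref{algo:ada} also halves the scale when the window turns out to be cheap.

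The first scale is $\rho_1=\min_{x\in V}\ell_1(x)+\|x-x_0\|\le\OPT$. We may assume that $\rho_1>0$. Otherwise, $\ell_1(x_0)=0$, and we stay at $x_0$ and delete the round. This costs nothing and does not increase $\OPT$.

\begin{algorithm}[t]
\caption{AdaChase}
\label{algo:ada}
\begin{algorithmic}[1]
\REQUIRE Closed convex set $V$, $x_0\in V$, $\kappa\ge1$, admissible pair $(n,M)$ with its function $\phi$
\STATE Set $s_1=0$ and $\rho_1=\min_{x\in V}\ell_1(x)+\|x-x_0\|$
\FOR{$k=1,2,\dots$}
\STATE Set $A_k=n/(M^2\rho_k)$ and start Algorithm~\ref{algo:epoch} at time $s_k$ with scale $\rho_k$
\STATE Stop it at the first time $\tau$ such that $\opt((s_k-A_k,\tau])\ge\rho_k$ or $\tau=s_k+A_k$
\STATE Set $s_{k+1}=\tau$ and $W_k=(s_k-A_k,s_{k+1}]$
\STATE Set $\rho_{k+1}=2\rho_k$ if $\opt(W_k)\ge\rho_k/2$, and $\rho_{k+1}=\rho_k/2$ otherwise
\ENDFOR
\ENSURE In round $t$, advance the loop to time $S_t$ and play the average position over $J_t$
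\end{algorithmic}
\end{algorithm}

We call a completed epoch \emph{up} if it doubles the scale, and \emph{down} otherwise. A down epoch lasts for the full time $A_k$. We write $L_k=(s_k-A_k,s_k]$, and we truncate the last epoch and its window at time $S_T$.

\begin{lemma}\label{lemma:scales}
Finitely many epochs start before time $S_T$, and each of them satisfies $\opt(W_k)\le\rho_k$. For consecutive epochs, $L_{k+1}\subseteq W_k$ and $|L_{k+1}|\ge A_k/2$. Furthermore, $\sum_k\rho_k\le110\,\OPT$.
\end{lemma}
\begin{proof}
We show by induction that $\opt(L_k)<\rho_k$. This holds for $k=1$, since $\opt(L_1)=0$. If it holds for $k$, the continuity of $\opt$ gives $s_{k+1}>s_k$ and $\opt(W_k)\le\rho_k$. After an up epoch, $L_{k+1}$ is a subinterval of $W_k$ of length $A_k/2$, so $\opt(L_{k+1})\le\rho_k<\rho_{k+1}$. After a down epoch, $L_{k+1}=W_k$, so $\opt(L_{k+1})<\rho_k/2=\rho_{k+1}$.

Next, suppose that epoch $N$ starts before $S_T$. Let $U$ and $D$ be the sums of the scales of the up and of the down epochs among the first $N-1$. Summing the changes of the scale gives $\rho_N-\rho_1=U-D/2$. Hence,
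\begin{equation}\label{eq:updown}
\sum_{k=1}^N\rho_k=U+D+\rho_N\le3U+2\rho_1~.
\end{equation}

To bound $U$, consider two up epochs with the same scale $\rho$, and hence the same $A$. Between them there is a down epoch of scale $2\rho$, which lasts $A/2$. So, their start times differ by at least $A/2$. The window of such an epoch lies within distance $A$ of its start time. Therefore, an interval of length at most $2A$ intersects the windows of at most $9$ up epochs of scale $\rho$.

Now, select an up epoch of largest scale, remove it together with all up epochs whose windows intersect its window, and repeat. Suppose that a selected epoch has scale $\rho$. The epochs removed with it have scales $2^{-r}\rho$ with $r\ge0$, so their values of $A$ are at least its own. Thus, there are at most $9$ of them for each $r$, and their scales sum to at most $18\rho$. The selected windows are disjoint, and each has a local optimum of at least half its scale. By Proposition~\ref{prop:basic}, $U\le36\,\OPT$. So, \eqref{eq:updown} is at most $110\,\OPT$.

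Finally, a down epoch has $A_k\le S_T$. Hence, every scale is at least $\min\{\rho_1,n/(2M^2S_T)\}$, and the bound on their sum also bounds $N$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be any norm on $\R^d$, let $V$ be a closed convex set containing $x_0$, and let $(n,M)$ be admissible. On every sequence of $\kappa$-well-conditioned losses, Algorithm~\ref{algo:ada} guarantees
\[
C_T(x_1,\dots,x_T)\le3520\Big(M+\frac\kappa n\Big)\OPT~.
\]
\end{theorem}
\begin{proof}
The trajectory starts at $c(L_1)=x_0$. By Lemma~\ref{lemma:scales}, Theorems~\ref{thm:loss} and~\ref{thm:move} apply to every epoch. So, epoch $k$ has loss at most $(10+32\kappa/n)\rho_k$ and moves by at most $5M\rho_k$. Its last position and the next starting point $c(L_{k+1})$ are both within $5M\rho_k$ of $c(L_k)$. Hence, the jump to the next epoch costs at most $10M\rho_k$. Since $M\ge1$, the three terms sum to at most $32(M+\kappa/n)\rho_k$. We conclude with $\sum_k\rho_k\le110\,\OPT$ and \eqref{eq:reduction}.
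\end{proof}

\begin{corollary}\label{cor:rates}
With universal constants, AdaChase is
\begin{enumerate}
\item $\mathcal{O}(\sqrt\kappa)$-competitive in every norm;
\item $\mathcal{O}(\kappa^{(p-1)/(2p-1)})$-competitive in $\ell_p^d$ for $2\le p<\infty$;
\item $\mathcal{O}((\kappa\Lambda)^{1/3})$-competitive in $\ell_p^d$ for $1\le p\le2$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, use the pair $(n,2n)$ with $n=\lceil\sqrt\kappa\rceil$. In the other two, use the pairs of Proposition~\ref{prop:pairs} with $n=\lceil\kappa^{p/(2p-1)}\rceil$ and $n=\lceil\kappa^{2/3}\Lambda^{-1/3}\rceil$, respectively. The numbers being rounded are at least $1$, so rounding changes them by at most a factor $2$.
\end{proof}

The telescoping argument of \citet{CO20} extends these guarantees to a player who must move \emph{before} seeing the loss. Let $V_T=\sum_{t=2}^T\sup_{x\in V}(\ell_t(x)-\ell_{t-1}(x))$ be the temporal variability. Playing $x_{t-1}$ in round $t$ does not increase the movement, and
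\[
\sum_{t=1}^T\ell_t(x_{t-1})\le\ell_1(x_0)+\sum_{t=1}^{T-1}\ell_t(x_t)+V_T~.
\]
So, in every norm, this player pays at most $\mathcal{O}(\sqrt\kappa)\,\OPT+\ell_1(x_0)+V_T$.

\textbf{Lower Bound.}
None of the rates in Corollary~\ref{cor:rates} can be improved. The proof is in Appendix~\ref{sec:lower}. For $p=\infty$, the exponents $(p-1)/(2p-1)$ and $p/(2p-1)$ are read as $1/2$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every $p\in[1,\infty]$ and $\kappa\ge1$, there is a dimension $d$ such that every algorithm for $\kappa$-well-conditioned losses on $\ell_p^d$ with $V=\R^d$, possibly randomized, has competitive ratio at least
\[
c\,\kappa^{(p-1)/(2p-1)}\quad\text{if }p\ge2,\qquad\qquad c\,(\kappa\Lambda)^{1/3}\quad\text{if }p\le2~.
\]
For $p=\infty$ and every $d\le\kappa/2$, the ratio is at least $c\min\{d,\sqrt\kappa\}$.
\end{theorem}

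Recall from Proposition~\ref{prop:pairs} that $\ell_\infty^d$ has no $\kappa$-well-conditioned functions unless $\kappa\ge d$. Combining our bounds with the ratio $d+1$ of \citet{Sellke20}, the optimal ratio in $\ell_\infty^d$ with $V=\R^d$ is $\Theta(\min\{d,\sqrt\kappa\})$ for all $\kappa\ge2d$.

\section{Conclusions}

We determined the competitive ratio of chasing well-conditioned functions, both in the worst case over norms and in each $\ell_p$ norm. One algorithm attains all the rates. Its analysis rests on the fact that the competitor has already paid for the mirror maps that the algorithm uses. We did not optimize the constants or the running time, and the algorithm has to store past losses and solve offline problems on its windows. It would be interesting to know whether a memoryless algorithm can be $\mathcal{O}(\sqrt\kappa)$-competitive in every norm. Another open direction is the case in which curvature and movement are measured in different norms.

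\appendix

\section{Proofs}
\label{sec:proofs}

We use two classical facts about $\ell_p$ norms~\citep[see][]{BCL94}. For $2\le p<\infty$, Clarkson's inequality states that
\[
\Big\|\frac{x+y}2\Big\|_p^p+\Big\|\frac{x-y}2\Big\|_p^p\le\frac{\|x\|_p^p+\|y\|_p^p}2~.
\]
For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is differentiable and $(q-1)$-strongly convex with respect to $\|\cdot\|_q$.

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Let $f$ be $1$-strongly convex and $\kappa$-smooth on $\ell_p^d$, and let $\xi$ be uniform in $\{-1,1\}^d$. The quantity $2\E B_f(\xi,0)=2(\E f(\xi)-f(0))$ lies in $[d^{2/p},\kappa d^{2/p}]$. If we add the coordinates of $\xi$ one at a time, each of them increases $2\E f$ by an amount in $[1,\kappa]$. So, the same quantity lies in $[d,\kappa d]$. This proves $d^{|1-2/p|}\le\kappa$.

For $p=\infty$, take $\phi=0$. For $2\le p<\infty$, take $\phi=\frac1p\|\cdot\|_p^p$, which has $\|\nabla\phi(e)\|_\star=\|e\|_p^{p-1}$. Write $B=B_\phi(e,e')$ and $\hat e=(e+e')/2$. By Clarkson's inequality,
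\[
B\ge B-2B_\phi(\hat e,e')=\phi(e)+\phi(e')-2\phi(\hat e)\ge\frac2p\Big\|\frac{e-e'}2\Big\|_p^p~.
\]
Since $(p/2)^{2/p}\le2$ and $(nB)^{2/p}\le1+nB$, we get $\|e-e'\|_p^2\le8n^{-2/p}(1+nB)$. This implies \eqref{eq:admissible} with $M=3n^{1-1/p}$.

For $1\le p\le2$, let $\Lambda_d=\min\{1/(p-1),1+\ln d\}$ and $q=1+1/\Lambda_d\in[p,2]$. Either $q=p$ or $d^{1/p-1/q}\le d^{1/(1+\ln d)}\le3$. In both cases, $\|\cdot\|_q\le\|\cdot\|_p\le3\|\cdot\|_q$. Take $\phi=\frac12\|\cdot\|_q^2$. For $\|e\|_p\le1$, we have $\langle\nabla\phi(e),x\rangle\le\|e\|_q\|x\|_q\le\|x\|_p$. Also, $\|e-e'\|_p^2\le18\Lambda_dB_\phi(e,e')$. So, it suffices to check that $\Lambda_d\le3\Lambda$. If $p\ge4/3$, then $\Lambda_d\le3$. Otherwise, the first claim gives $d\le\kappa^2$, and so $\Lambda_d\le2\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $g=\nabla f_t(y)$. Smoothness gives $0\le f_t(x)\le f_t(y)+\langle g,x-y\rangle+\frac\kappa2\|x-y\|^2$ for all $x$. Minimizing the right-hand side over $x$, we get $\|g\|_\star^2\le2\kappa f_t(y)$. Hence, $\langle g,x-y\rangle\le f_t(y)+\frac\kappa2\|x-y\|^2$, which proves \eqref{eq:shift}. The first inequality in \eqref{eq:paid} is strong convexity. The second follows from $f_t(v_t)\ge0$ and $\langle\nabla f_t(v_t),u-v_t\rangle\ge0$.

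Monotonicity holds because the losses are non-negative. While $s'$ ranges over the closure of one slot, only one weight in \eqref{eq:opt} changes. As a function of this weight on $[0,\infty)$, the minimum is a finite-valued infimum of affine functions. Therefore, it is concave and upper semicontinuous, and hence continuous.

For the last claim, take an optimal offline sequence, with $u_0=x_0$. For each $I_k$, make it constant before the first round and after the last round that meet $I_k$, and use the result in \eqref{eq:opt}. Disjoint intervals use disjoint movement terms. The total weight given to $f_t(u_t)$ is at most $\alpha_t$ for $t\ge1$, and $f_0(u_0)=0$. So, the sum is at most $\OPT$.
\end{proof}

\subsection{Lower Bound}
\label{sec:lower}

We follow the plan of \citet{FL93} and \citet{AGG20}: a random target is revealed one direction at a time, while the competitor moves there at once. The next lemma does this for a general martingale.

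\begin{lemma}\label{lemma:martingale}
Let $V=\R^d$, and let $h:\R^d\to\R_+$ be $1$-strongly convex and $(\kappa/2)$-smooth. Let $\xi_1,\dots,\xi_T$ be independent uniform signs, $\mu_0=x_0$, and $\mu_t=\mu_{t-1}+\xi_ta_t$. Assume that the vectors $a_t$ and $g_t$ are functions of $\xi_1,\dots,\xi_{t-1}$, with $\|g_t\|_\star\le1$ and $\langle g_s,a_t\rangle=0$ for $s<t$. For $\epsilon>0$, let $N$ be the expected number of rounds with $\langle g_t,a_t\rangle\ge\epsilon$. Then, every algorithm for $\kappa$-well-conditioned losses has competitive ratio at least
\[
\frac{\epsilon N/4}{\E\|\mu_T-\mu_0\|+\frac{2T}{\kappa\epsilon}\,\E h(\mu_T)}~.
\]
\end{lemma}
\begin{proof}
Set $\alpha=2/(\kappa\epsilon)$ and
\[
\ell_t(x)=\alpha B_h(x,\mu_t)+\frac1{2\epsilon}\langle g_t,x-\mu_t\rangle^2~.
\]
This loss is non-negative, $\alpha$-strongly convex, and smooth with constant $\alpha\kappa/2+1/\epsilon=\kappa\alpha$.

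Condition on the past and on the randomness of the algorithm, and suppose that $\langle g_t,a_t\rangle\ge\epsilon$. For at least one value of $\xi_t$, we have $|\langle g_t,x_{t-1}-\mu_t\rangle|\ge\epsilon$. In that case, a move of length $r$ leads to a cost of at least $r+\max\{\epsilon-r,0\}^2/(2\epsilon)\ge\epsilon/2$. So, the algorithm pays at least $\epsilon N/4$ in expectation.

The competitor moves to $\mu_T$ in the first round and stays there. We have $\langle g_t,\mu_T-\mu_t\rangle=0$. By the martingale property, $\E B_h(\mu_T,\mu_t)=\E h(\mu_T)-\E h(\mu_t)\le\E h(\mu_T)$. Hence, $\E\,\OPT$ is at most the denominator in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A competitive ratio is always at least $1$. So, we may assume that $\kappa$ exceeds a suitable universal constant.

\emph{The case $p\ge2$.} We use the hypercube, as \citet{BKLLS20} do for convex bodies in $\ell_p$. Take any $d\le\kappa/2$, and set $T=\min\{d,\lfloor(\kappa/2)^{p/(2p-1)}\rfloor\}$. The function $h=\frac12\|\cdot\|_2^2$ is $1$-strongly convex and $d$-smooth with respect to $\|\cdot\|_p$. Let $x_0=0$ and $\epsilon=1$, and let $a_t=g_t$ be the $t$-th standard basis vector. Since $T^{2-1/p}\le\kappa/2$, Lemma~\ref{lemma:martingale} gives the ratio
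\[
\frac{T/4}{T^{1/p}+T^2/\kappa}\ge\frac{T^{1-1/p}}6~.
\]
This proves the last claim of the theorem. Choosing $d=\lfloor\kappa/2\rfloor$ proves the claim for $p\ge2$.

\emph{The case $p\le2$.} We use the normalized norms $|x|_r=(\frac1d\sum_i|x_i|^r)^{1/r}$, which are non-decreasing in $r$. The space with norm $\|\cdot\|=|\cdot|_p$ is isometric to $\ell_p^d$. Set
\[
d=\lfloor\kappa/4\rfloor,\qquad T=\lfloor\kappa^{2/3}\Lambda^{-1/3}\rfloor,\qquad q=1+\frac1\Lambda\in[p,2],\qquad\delta=\frac15\sqrt{\frac\Lambda T}~.
\]
For $\kappa$ large enough, uniformly in $p$, we have $\delta\le1/2$ and
\begin{equation}\label{eq:fraction}
(T/d)^{1-1/q}\le(8\kappa^{-1/3})^{1/(2+\ln\kappa)}\le3/4~,
\end{equation}
because the middle term tends to $\exp(-1/3)<3/4$.

First, we construct $h$. Let
\[
h(x)=\min_y\ \Lambda|y|_q^2+|x-y|_2^2~,
\]
so that $0\le h(x)\le\Lambda|x|_q^2$. As a Moreau envelope, $h$ is differentiable and satisfies $B_h(x,x')\le|x-x'|_2^2\le d\|x-x'\|^2$. Thus, it is $(\kappa/2)$-smooth. Both $\Lambda|\cdot|_q^2$ and $|\cdot|_2^2$ are $2$-strongly convex with respect to $\|\cdot\|$. So, if $y,y'$ attain $h(x),h(x')$ and $\theta\in[0,1]$, then
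\begin{align*}
\theta h(x)+(1-\theta)h(x')-h(\theta x+(1-\theta)x')
&\ge\theta(1-\theta)\big(\|y-y'\|^2+\|(x-x')-(y-y')\|^2\big)\\
&\ge\tfrac12\theta(1-\theta)\|x-x'\|^2~.
\end{align*}
Hence, $h$ is $1$-strongly convex.

Next, we construct the martingale, starting from $\mu_0=(1,\dots,1)$. If $|\mu_{t-1}|_q^q>6/5$, we \emph{freeze} it by setting $a_t=g_t=0$. Otherwise, write $\odot$ for the coordinatewise product, and let $\sigma$ be a vertex of the polytope
\[
\big\{\sigma\in[-1,1]^d:\ \langle\sigma,\mu_{t-1}\rangle=0,\ \ \langle g_s,\sigma\odot\mu_{t-1}\rangle=0\ \ \forall s<t\big\}~.
\]
This polytope contains $0$ and has $t$ equality constraints. So, as in \citet{BF81}, all but at most $t$ coordinates of $\sigma$ are $\pm1$. Set $a_t=\delta\,\sigma\odot\mu_{t-1}$ and $g_t=\sigma/d$. Then, $\langle g_t,x\rangle\le|x|_1\le\|x\|$, and $\langle g_s,a_t\rangle=0$ for $s<t$. Also, every $\mu_t$ has positive coordinates and $|\mu_t|_1=1$. In a round that is not frozen, H\"older's inequality and \eqref{eq:fraction} give
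\[
\langle g_t,a_t\rangle=\frac\delta d\sum_{i=1}^d\sigma_i^2\mu_{t-1,i}\ge\delta\Big(1-|\mu_{t-1}|_q(T/d)^{1-1/q}\Big)\ge\delta\Big(1-\frac65\cdot\frac34\Big)=\frac\delta{10}~.
\]
So, we take $\epsilon=\delta/10$.

We now bound the probability of freezing. For $|a|\le1/2$, Taylor's theorem gives $\frac12((1+a)^q+(1-a)^q)\le1+2(q-1)a^2$. Applying this to each coordinate in each round,
\[
\E|\mu_T|_q^q\le\exp(2T\delta^2/\Lambda)=\exp(2/25)\le11/10~.
\]
Since $|\mu_T|_q^q\ge1$, Markov's inequality shows that $|\mu_T|_q^q>6/5$ with probability at most $1/2$. A frozen martingale stays frozen, so $N\ge T/2$.

Finally, we always have $|\mu_T|_q\le\frac65(1+\delta)\le2$. Therefore, $\|\mu_T-\mu_0\|\le3$ and $h(\mu_T)\le4\Lambda$. Lemma~\ref{lemma:martingale} gives the ratio
\[
\frac{\sqrt{\Lambda T}/400}{3+400\,T^{3/2}\Lambda^{1/2}/\kappa}\ge\frac{\sqrt{\Lambda T}}{400\cdot403}=\Omega\big((\kappa\Lambda)^{1/3}\big)~.\qedhere
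\]
\end{proof}

\section{Well-Centered Losses}
\label{sec:centered}

\citet{AGG20} call a convex loss with minimizer $v$ \emph{well-centered} if $\frac\alpha2\|x-v\|^2\le\ell(x)\le\frac{\kappa\alpha}2\|x-v\|^2$ for all $x$. Here, we show that the ratio for this larger class is $\Omega(\kappa)$ in $\ell_\infty$. So, Theorem~\ref{thm:main} has to use the curvature away from the minimizers.

Take $V=\R^d$ with the $\ell_\infty$ norm, $T=d$, $x_0=0$, and independent uniform signs $\xi_t$. Write $x[t]$ for the $t$-th coordinate of $x$. Let $v_t$ have $v_t[t]=2\xi_t$ and all other coordinates equal to zero, and set
\[
\ell_t(x)=\frac1{2d}\|x-v_t\|_\infty^2+\max\{1-\xi_tx[t],0\}~.
\]
Since $r-1\le r^2/4$ for all $r$, the second term is at most $\frac14\|x-v_t\|_\infty^2$. Hence, $\ell_t$ is well-centered with $\kappa=1+d/2$. The second term is also $1$-Lipschitz, so any algorithm pays at least $\E\max\{1-\xi_tx_{t-1}[t],0\}\ge1$ in round $t$. Moving at once to $(\xi_1,\dots,\xi_d)$ costs $3/2$ in total. Therefore, the competitive ratio is at least $2d/3=\frac43(\kappa-1)$.

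\end{document}
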